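# Stackelberg Routing With Horizontal Queues Is ∃ℝ-Complete on Networks of Depth Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krichene, Reilly, Amin and Bayen showed that on parallel links with horizontal queues, an optimal Stackelberg strategy can be computed in quadratic time and the optimal strategies form a polytope. They asked whether their results extend to other topologies. We study networks with one source and one sink under their conventions: exact static equilibria, hard capacities, and selection of the best induced equilibrium. Fix any rational compliance rate in $(0,1)$ and any triangular fundamental diagram with rational parameters. When routes may contain three links, we prove that deciding whether a given cost is achievable is complete for the existential theory of the reals (∃ℝ). Approximating the optimal cost is ∃ℝ-hard, even within a factor exponential in the number of links. The set of optimal strategies can be homeomorphic to any non-empty compact semialgebraic set. For every $M$, there is an instance with rational data on which every strategy expressible by radicals costs at least $M$ times the optimum. On parallel routes of at most two links, approximation within the same factors is already NP-hard.**

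***Index Terms*—Computational complexity, existential theory of the reals, horizontal queues, price of stability, routing, Stackelberg game.**

## I. Introduction and Main Results

### A. Motivation and Related Work

In Stackelberg routing [10], a coordinator routes a fraction $\alpha$ of the traffic, and the other drivers then choose fastest routes. When latency increases with flow, the coordinator's problem is NP-hard on parallel links [15], where it admits an approximation scheme [12]. On general networks, the best achievable cost can be arbitrarily far from the social optimum [6], and minimizing the followers' delay is NP-hard to approximate within a factor below $4/3$ [3]. For polynomial latencies of fixed degree with non-negative coefficients, the bounds of [16] give a constant-factor approximation on every network.

Krichene, Reilly, Amin and Bayen [11] introduced a model with *horizontal queues*, in which a congested road carries less flow as it becomes slower. On parallel links this makes the problem easier. Their non-compliant first strategy is optimal and takes quadratic time to compute, and all optimal strategies are described by explicit linear inequalities. They close by asking which of these results hold on general topologies. Related work treats compliance thresholds [9], mixed autonomy [4], and supply and demand constraints between consecutive links [18], mainly on parallel roads. We know of no published hardness result for the model of [11].

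We show that, once routes may contain three links, the coordinator's problem is exactly as hard as deciding whether a system of polynomial equations has a real solution. Even a very coarse approximation of the optimal cost is this hard. We also obtain obstructions that need no complexity assumption, concerning the shape of the optimal set and the numbers required to write down a good strategy.

Such universality theorems go back to Mnëv [14]. Universality and ∃ℝ-completeness are known for mixed equilibria of finite games [8], [17]. Our reduction starts from the problem ETR-INV of Abrahamsen, Adamaszek and Miltzow [1]. We borrow from [1], [2] the ideas of scaling variables into a small range and of obtaining squares from inversions. The general principle that addition together with a curved equation leads to ∃ℝ-hardness is developed in [13]. What is new here is a road network that enforces such equations exactly, and in which any violation, however small, multiplies the total cost by a prescribed factor.

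### B. Latency Functions

We use only the latencies that arise from a triangular fundamental diagram [11, Appendix A]. Let $\gamma=\rho^{\mathrm{crit}}/\rho^{\max}\in(0,1)$ be the ratio of critical density to jam density. It is the same on all links, so links differ only in length and width.

A link $e$ has a free-flow latency $a_e>0$ and a capacity $c_e>0$. Its state is free-flow ($m_e=0$) or congested ($m_e=1$), and its latency is

$$
\begin{aligned}
\ell_e(x,0)&=a_e, && 0\le x\le c_e,\\
\ell_e(x,1)&=a_e+\frac{a_e}{\gamma}\Big(\frac{c_e}{x}-1\Big), && 0<x<c_e .
\end{aligned}\tag{1}
$$

In particular, a link at capacity is in free-flow. The *delay* $q_e=\ell_e-a_e$ is positive exactly when the link is congested, and in that case

$$
x_e=\frac{c_e}{1+\gamma q_e/a_e},\qquad x_e\ell_e=\frac{a_e}{\gamma}\big(c_e-(1-\gamma)x_e\big).\tag{2}
$$

### C. Stackelberg Routing Game

A *network* is a directed acyclic multigraph with $N$ links, a source $o$ and a sink $\omega$, in which every link lies on a route from $o$ to $\omega$. Its *depth* is the largest number of links on a route. The networks of [11] are those of depth one. An *instance* consists of a network, its link parameters and a demand $r>0$. All data are rational and written in binary.

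*Definition 1: Outcome:* An outcome is a triple $(\boldsymbol s,\boldsymbol t,\boldsymbol m)$ with the following properties.

- The compliant flow $\boldsymbol s$ and the non-compliant flow $\boldsymbol t$ are link flows from $o$ to $\omega$, of values $\alpha r$ and $(1-\alpha)r$.
- With $\boldsymbol x=\boldsymbol s+\boldsymbol t$, every pair $(x_e,m_e)$ is in the domain of (1).
- Every route whose links all have $t_e>0$ has minimum latency.

The cost of the outcome is $\sum_e x_e\ell_e(x_e,m_e)$.

On parallel links, the last condition is [11, eq. (5)]. For $\alpha=0$, an outcome is a *Nash equilibrium*. Let $\pi(v)$ denote the minimum latency from node $v$ to the sink. In any outcome,

$$
t_e>0,\ e=(v,u)\quad\Longrightarrow\quad \ell_e=\pi(v)-\pi(u).\tag{3}
$$

A *Stackelberg strategy* is a flow $\boldsymbol s$ that belongs to some outcome. As in [11], it is evaluated at its best induced equilibrium: $J(\boldsymbol s)$ is the infimum of the costs of the outcomes containing $\boldsymbol s$. We write

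$$
C^\star=\inf_{\boldsymbol s}J(\boldsymbol s),\qquad \mathrm S^\star=\{\boldsymbol s: J(\boldsymbol s)=C^\star\},\qquad \mathrm{POS}=C^\star/C^{\mathrm{SO}},
$$

where $C^{\mathrm{SO}}$ is the minimum cost of an assignment of the whole demand. If $(\boldsymbol x,\boldsymbol m)$ is a Nash equilibrium for demand $r$, then $\alpha\boldsymbol x$ is a Stackelberg strategy.

### D. Main Results

The class ∃ℝ consists of the problems reducible in polynomial time to deciding existential sentences over the reals. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ [7], and the first inclusion is widely believed to be strict.

*Theorem 1: Completeness and Inapproximability:* Fix rational $\alpha,\gamma\in(0,1)$. Deciding whether an instance has an outcome of cost at most a given rational number is ∃ℝ-complete, even at depth three.

Moreover, from an existential sentence $\varphi$ and an integer $M\ge2$, one can compute in time polynomial in $|\varphi|$ and $\log M$ a number $B>0$ and an instance of depth three with the following properties.

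- The instance has a Stackelberg strategy, and its graph does not depend on $M$.
- If $\varphi$ is true, then $C^\star=B$, this cost is attained, and $\mathrm{POS}\le1+1/M$.
- If $\varphi$ is false, then $C^\star\ge MB$ and $\mathrm{POS}\ge M$.

Consequently, for every fixed $k$, approximating $C^\star$ or the price of stability within a factor $2^{N^k}$ is ∃ℝ-hard.

*Theorem 2: Universality of the Set of Optimal Strategies:* Fix rational $\alpha,\gamma\in(0,1)$ and an integer $M\ge2$. Let

$$V=\{\boldsymbol w\in\mathbb R^d: f_1(\boldsymbol w)\ge0,\dots,f_k(\boldsymbol w)\ge0\}$$

be non-empty and compact, where the $f_i$ are polynomials with rational coefficients. There are an instance of depth three and an affine map $\Lambda:\mathbb R^N\to\mathbb R^d$ with rational coefficients such that

- $\Lambda$ restricts to a homeomorphism from $\mathrm S^\star$ onto $V$;
- every Stackelberg strategy with $\Lambda(\boldsymbol s)\notin V$ has $J(\boldsymbol s)\ge MC^\star$.

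*Theorem 3: Parallel Routes of Two Links:* Fix rational $\alpha,\gamma\in(0,1)$ and an integer $k$. It is NP-hard to approximate $C^\star$ within a factor $2^{N^k}$ on networks of internally disjoint routes with at most two links each. This holds even for instances known to have a Stackelberg strategy.

**TABLE I.** Stackelberg routing with a triangular diagram, for $0<\alpha<1$

| Depth | Optimal cost | Set of optimal strategies |
|---|---|---|
| 1 | Quadratic time [11] | A polytope [11] |
| 2 | NP-hard to approximate (Theorem 3) | Not studied here |
| 3 or more | ∃ℝ-complete, and ∃ℝ-hard to approximate (Theorem 1) | Can be homeomorphic to any non-empty compact semialgebraic set (Corollary 1) |

## II. Nash Equilibria

We first show that the curved sets of Theorem 2 require both kinds of drivers. When $\alpha=1$, the optimal strategies are the minimum-cost flows for costs $a_e$ and capacities $c_e$, so they form a polytope. When $\alpha=0$, we have the following analogue of [11, Proposition 4].

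*Proposition 1: Equilibria Without a Coordinator:* On any network, the Nash equilibrium flows form a union of at most $3^N$ polytopes, on each of which the link latencies and the cost are constant.

*Proof:* We adapt the usual monotonicity argument. Take two equilibria with the same support and the same congestion states, with flows $\boldsymbol x,\boldsymbol x'$ and latency vectors $\boldsymbol\ell,\boldsymbol\ell'$. Every route in the common support is shortest for both vectors. Hence

$$\sum_e(x_e-x'_e)(\ell_e-\ell'_e)=0 .$$

A free-flow link contributes zero. A congested link contributes a negative term unless $x_e=x'_e$. Thus $\boldsymbol\ell=\boldsymbol\ell'$. Each link is empty, used in free-flow, or congested, so at most $3^N$ latency vectors occur.

Fix one such vector. It determines the congestion states, the flows on congested links, and the cost $r\pi(o)$. The remaining conditions are linear: conservation, non-negativity, capacities, and zero flow on links that lie on no shortest route. ■

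## III. Optimal Stackelberg Strategies at Depth Three

This section proves Theorems 1 and 2. We encode a system of equations in a network with one node for each equation and one node for each variable. The value of a variable is read from the travel time between its node and the sink, and each equation becomes flow conservation at its node.

If the equations fail, some followers must take a slow route. At equilibrium, a wide main road must then be equally slow. By (2) it loses a constant fraction of its throughput, and traffic overflows onto a very long detour.

### A. Normal Systems

Throughout, $\delta=1/1000$ and $\beta=1/100$.

*Definition 2: Normal System:* A normal system has variables $y_u$, indexed by a non-empty finite set $U$ that is partitioned into pairs $\{u,\bar u\}$. It has a constraint $y_u\le b_u$ for each $u$, where $b_u\in[-\delta,\delta]$ is rational. It also has a list of equations of the forms

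$$y_i+y_j=0,\qquad y_i+y_j+y_k=0,\qquad (1-y_i)(1-y_j)=1 .$$

Indices may repeat, and the list contains $y_u+y_{\bar u}=0$ for every pair. The solution set is denoted by $W$.

The pair equations make $W$ a compact subset of $[-\delta,\delta]^U$. To *create a variable with range* $[b',b]$ means to add a pair with $b_u=b$ and $b_{\bar u}=-b'$. Using the pairs, we can also write $y_i=y_j$ and $y_i+y_j=y_k$.

A *quadratic system* has variables $w_1,\dots,w_p$, each confined to a non-empty compact interval with rational endpoints, and equations of the forms $w_i+w_j=w_k$ and $w_i^2=w_j$.

*Lemma 1: Normal Form:* From a quadratic system, one can compute in polynomial time a rational $\epsilon>0$ and a normal system whose variables include $y_1,\dots,y_p$, such that $\boldsymbol y\mapsto(y_1,\dots,y_p)/\epsilon$ is a bijection from $W$ onto the solution set of the quadratic system. On $W$, we have $|y_j|\le\delta/4$ for $j\le p$.

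The proof is in Appendix A. Next, we put all three forms of equation into a common shape. Define

$$z(y)=\frac{5y}{1+4y}.$$

This is an increasing bijection from $(-1/4,\infty)$ onto $(-\infty,5/4)$, and

$$|y|\le\delta\quad\Longrightarrow\quad |z(y)|\le0.6\,\beta.\tag{4}$$

For an equation $v$, let $k_v\in\{2,3\}$ be its number of variable occurrences. Set $P_v=5/4$ if $v$ is linear, and $P_v=10/9$ otherwise.

*Lemma 2: Equations as Conservation Laws:* Suppose $z_u=z(y_u)<1/9$ for all $u$. Then equation $v$ holds if and only if

$$\sum_{u\in v}\frac1{P_v-z_u}=\frac{k_v}{P_v},\tag{5}$$

where the sum runs over the occurrences of variables in $v$.

*Proof:* If $z=z(y)<1/9$, then $y<1/41$, and substitution gives

$$\frac1{5/4-z}=\frac45(1+4y),\qquad \frac1{10/9-z}=\frac9{10}\Big(1+\frac{9y}{2-y}\Big).\tag{6}$$

The first identity settles the linear equations. For the remaining form, (5) becomes $y_i/(2-y_i)+y_j/(2-y_j)=0$. This is equivalent to $y_i+y_j=y_iy_j$, that is, to $(1-y_i)(1-y_j)=1$. ■

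### B. The Network

Fix a normal system and an integer $M\ge2$. Let $n_u\ge1$ be the number of occurrences of $y_u$ in the equations, and let $n=\sum_un_u=\sum_vk_v$. Define

$$F_u(z)=\sum_{v\ni u}\frac1{P_v-z},\qquad z_u^*=z(b_u),\qquad c_u=\Big(2+\frac{z_u^*}{\beta}\Big)F_u(z_u^*),\tag{7}$$

where the sum again counts occurrences. By (4), each term of $F_u(z_u^*)$ lies in $[0.79,1]$, and the factor in parentheses lies in $[1.4,2.6]$. Therefore

$$n_u\le c_u\le3n_u.\tag{8}$$

The function

$$G_u(z)=\frac{\beta c_u}{2\beta+z}-F_u(z)\tag{9}$$

is strictly decreasing on $(-\beta,1/9)$ and vanishes at $z_u^*$. Set

$$h=(1+\gamma)\beta,\qquad a_v=3-P_v-\gamma-h\in(0,2),\qquad c_v=\frac{k_v}{P_v},\qquad Q=\sum_vc_v\le n .$$

Finally, define the demand $r$ and the target cost $B$ by

$$H=\frac{8Mn}{\alpha\gamma},\qquad r=\frac{H+Q}{1-\alpha},\qquad B=2H+4\alpha r+K,$$

where

$$K=\sum_va_vc_v+\big(n-(1-\gamma)Q\big)+\beta\Big(\sum_uc_u-(1-\gamma)Q\Big).$$

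From $Q\le n\le\sum_uc_u\le3n$ we get

$$\sum_va_vc_v+\gamma Q+\gamma\beta Q\le K\le4n.\tag{10}$$

The nodes are $o$, $\omega$, the equations $v$ and the variables $u$. Table II lists the links. The depth is three, and the graph does not depend on $M$.

**TABLE II.** Links of the network

| Link | Ends | Free-flow latency | Capacity |
|---|---|---|---|
| Entry link, one for each $v$ | $o\to v$ | $a_v$ | $c_v$ |
| Middle link, one for each occurrence of $u$ in $v$ | $v\to u$ | $\gamma$ | $1$ |
| Exit link, one for each $u$ | $u\to\omega$ | $\gamma\beta$ | $c_u$ |
| Control link, one for each $u$ | $o\to u$ | $4+(1-\gamma)\beta$ | $c_u$ |
| Main road | $o\to\omega$ | $2$ | $H$ |
| Side road | $o\to\omega$ | $4$ | $\alpha r$ |
| Detour | $o\to\omega$ | $MB$ | $r$ |

### C. Solutions and Outcomes

For $\boldsymbol y\in W$, put $z_u=z(y_u)$ and $g_u=G_u(z_u)$. Since $-\beta<z_u\le z_u^*$, we have $0\le g_u<c_u$. Hence $g=\sum_ug_u\le3n\le\alpha r$. Let $\boldsymbol s(\boldsymbol y)$ be the flow that sends $g_u$ along the control and exit links of each $u$, and $\alpha r-g$ along the side road.

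*Lemma 3: Solutions Give Outcomes:* For every $\boldsymbol y\in W$, the flow $\boldsymbol s(\boldsymbol y)$ belongs to an outcome of cost $B$.

*Proof:* Let the followers saturate the main road and the entry links. Let them send $1/(P_v-z_u)$ on each middle link $(v,u)$, and $F_u(z_u)$ on the exit link of $u$. By Lemma 2, this is a flow of value $H+Q=(1-\alpha)r$.

The total flow on the exit link of $u$ is $\beta c_u/(2\beta+z_u)$. By (4), all middle and exit flows are strictly between zero and capacity. Declare these links congested and all others in free-flow. By (1), a middle link $(v,u)$ has latency $\gamma+P_v-1-z_u$, and the exit link of $u$ has latency $h+z_u$. Every route through an entry link therefore has latency

$$a_v+(\gamma+P_v-1-z_u)+(h+z_u)=2 .$$

The main road also has latency $2$, and all other routes have latency at least $4$. Thus we have an outcome.

The middle links carry $Q$ in total, and the exit links carry $Q+g$. By (2), the main road and the entry, middle and exit links together cost

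$$2H+K-(1-\gamma)\beta g.\tag{11}$$

The control links and the side road cost

$$\big(4+(1-\gamma)\beta\big)g+4(\alpha r-g)=4\alpha r+(1-\gamma)\beta g.$$

The total is $B$. ■

*Lemma 4: Outcomes of Low Cost Give Solutions:* Let $(\boldsymbol s,\boldsymbol t,\boldsymbol m)$ be an outcome of cost less than $MB$. Then there is $\boldsymbol y\in W$ such that $\boldsymbol s$ and $\boldsymbol s(\boldsymbol y)$ agree on all links except possibly the side road and the detour. The cost of the outcome is at least

$$B+(MB-4)\,s_{\mathrm{detour}}.\tag{12}$$

*Proof:* We determine the flows layer by layer.

*Step 1: The followers' latency is less than $4$.* Otherwise the main road has delay at least $2$, so by (2) it carries at most $H/(1+\gamma)$. The entry links, the control links and the side road carry at most $Q+3n+\alpha r$. The flow on the detour is then at least

$$r-\frac H{1+\gamma}-Q-3n-\alpha r=\frac{\gamma H}{1+\gamma}-3n\ge4Mn-3n\ge1 .$$

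The detour alone costs at least $MB$, a contradiction.

*Step 2: The followers saturate the entry links.* By Step 1, followers leave the source only on the main road and the entry links. These links have total capacity $H+Q=(1-\alpha)r$. Each of them is therefore saturated by followers, carries no compliant flow, and is in free-flow. By (3),

$$\pi(o)=2,\qquad \pi(v)=2-a_v=P_v-1+\gamma+h .$$

By conservation, the middle links carry no compliant flow either. The $k_v$ middle links leaving $v$ have unit capacity and together carry $c_v$. Each thus carries at least $c_v-(k_v-1)$, which equals $3/5$, $2/5$ or $4/5$ according to the form of $v$.

*Step 3: The equations hold.* Put $z_u=\pi(u)-h$. The exit link is the only link leaving $u$, so its delay is $\beta+z_u$. By (2),

$$z_u>-\beta\quad\Longrightarrow\quad\text{the exit link of $u$ is congested and carries }\frac{\beta c_u}{2\beta+z_u}.\tag{13}$$

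If $z_u\ge1/9$, this flow is at most $9\beta c_u\le0.27\,n_u$. By Step 2, however, at least $0.4\,n_u$ enters $u$. Hence $z_u<1/9$ for all $u$, and we may define $y_u$ by $z(y_u)=z_u$.

Every middle link $(v,u)$ carries followers. By (3), its delay is $P_v-1-z_u$, which is positive. The link is therefore congested, and by (2) it carries $1/(P_v-z_u)$. Conservation at $v$ is now exactly (5). By Lemma 2, $\boldsymbol y$ satisfies every equation.

*Step 4: The bounds hold.* Whenever $z_u>-\beta$, conservation at $u$ and (13) show that the control link of $u$ carries $G_u(z_u)$. If $z_u>z_u^*$, then $z_u>-\beta$ and $G_u(z_u)<0$, which is impossible. Thus $y_u\le b_u$ for all $u$, and $\boldsymbol y\in W$.

In particular $|y_u|\le\delta$, so (4) gives $z_u>-\beta$ for every $u$. All exit links are therefore congested, and each control link carries $g_u=G_u(z_u)$. By Step 2, this flow is entirely compliant, and no other compliant flow enters $u$. This proves the statement about $\boldsymbol s$.

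*Step 5: The cost.* The main road and the entry, middle and exit links have the same flows and states as in Lemma 3, so they cost (11). Bounding the other latencies by their free-flow values, we find that the other links cost at least

$$\big(4+(1-\gamma)\beta\big)g+4(\alpha r-g-s_{\mathrm{detour}})+MB\,s_{\mathrm{detour}} .$$

Adding (11) gives (12). ■

*Lemma 5: Existence of Strategies and the Social Optimum:* Whether or not $W$ is empty, the instance has a Nash equilibrium for demand $r$, and

$$2H+4\alpha r\le C^{\mathrm{SO}}\le B.$$

*Proof:* Put the detour and the middle and exit links in free-flow. Congest every other link, choosing its delay so that the routes through it have latency $MB$. This is possible because routes with the same first link have the same free-flow latency.

These routes have free-flow latency at most $5$, and $MB\ge2H\ge64/\gamma$. Each congested link thus has $\gamma q_e/a_e\ge2$, and by (2) it carries at most a third of its capacity. Split the flow entering each $v$ equally among its middle links. A middle link then carries at most $1/3$, and the exit link of $u$ carries at most $(n_u+c_u)/3\le c_u$. The flow routed so far is at most $(r+3n)/3<r$. Sending the remainder on the detour gives a Nash equilibrium.

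For the lower bound, consider any assignment, and let $x\le H$ be its flow on the main road. At least $r-x-Q$ leaves the source on links of latency at least $4$. The cost is therefore at least $2x+4(r-x-Q)\ge2H+4\alpha r$.

For the upper bound, put all links in free-flow. Saturate the main road, the side road and the entry links, and send $1/P_v$ on each middle link leaving $v$. The exit capacities suffice by (8), and the cost is at most $B$ by (10). ■

### D. Proof of Theorem 1

Membership in ∃ℝ is shown in Appendix B. For hardness we use the following theorem [1]: it is ∃ℝ-complete to decide whether a system of equations of the forms $w_i=1$, $w_i+w_j=w_k$ and $w_iw_j=1$ has a solution with all variables in $[1/2,2]$.

Such a system is easily written as a quadratic system. Constants are variables confined to a single point. The equation $w_iw_j=1$ is equivalent to $(w_i+w_j)^2=w_i^2+w_j^2+2$, which needs a constant number of auxiliary variables in $[0,16]$. By Lemma 1, we obtain from $\varphi$ in polynomial time a normal system such that $W\ne\emptyset$ exactly when $\varphi$ is true.

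Build the instance of Section III-B. This takes time polynomial in $|\varphi|$ and $\log M$. By Lemma 5, the instance has a Stackelberg strategy.

If $W\neq\emptyset$, Lemmas 3 and 4 show that $C^\star=B$ and that this cost is attained. By Lemma 5 and (10),

$$\mathrm{POS}\le1+\frac{4n}{2H}\le1+\frac1M .$$

If $W=\emptyset$, Lemma 4 gives $C^\star\ge MB$. Since $C^{\mathrm{SO}}\le B$, we also have $\mathrm{POS}\ge M$. ■

### E. Set of Optimal Stackelberg Strategies

*Lemma 6: The Optimal Set:* If $W\ne\emptyset$, then $\mathrm S^\star=\{\boldsymbol s(\boldsymbol y):\boldsymbol y\in W\}$.

*Proof:* By Lemmas 3 and 4, $C^\star=B$ and every $\boldsymbol s(\boldsymbol y)$ is optimal. Conversely, an optimal $\boldsymbol s$ belongs to outcomes with costs arbitrarily close to $B$. By (12), it does not use the detour. By Lemma 4, it then agrees with some $\boldsymbol s(\boldsymbol y)$ on every link except possibly the side road. Both flows have value $\alpha r$, so they are equal. ■

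*Proof of Theorem 2:* Confine $w_1,\dots,w_d$ to a rational box containing $V$. Since $2ww'=(w+w')^2-w^2-w'^2$, each $f_i$ can be evaluated from the $w_j$ and rational constants by additions, subtractions, halvings and squarings. Introduce a variable for each intermediate result, with an interval containing all its values on the box. For the variable representing $f_i$, use instead $[0,R]$, where $R\ge0$ is a rational upper bound for $f_i$ on the box.

The solution set of this quadratic system projects bijectively onto $V$. Lemma 1 then gives a normal system for which $\boldsymbol y\mapsto(y_1,\dots,y_d)/\epsilon$ is a bijection from $W$ onto $V$.

It remains to recover $w_j=y_j/\epsilon$ as an affine function of the strategy. For each $j\le d$, create variables $y_{j'}$ and $y_{j''}$ with ranges $[-\delta,\delta]$ and $[-\delta,\delta/2]$, and add the equations

$$y_{j'}+y_{\bar j}=0,\qquad y_{j''}+y_{\bar j}=0.$$

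Because $|y_j|\le\delta/4$, the bijection is preserved. Build the instance for this system.

Each of $y_{j'}$ and $y_{j''}$ occurs in exactly two equations, both linear. By (6), on $W$ we have

$$F_{j'}(z_j)=F_{j''}(z_j)=\tfrac85(1+4\epsilon w_j).$$

Both factors defining $c_u$ in (7) are positive and increasing in $z_u^*$, so $c_{j'}>c_{j''}$. From (9),

$$\frac{g_{j'}}{c_{j'}}-\frac{g_{j''}}{c_{j''}}=\frac85(1+4\epsilon w_j)\Big(\frac1{c_{j''}}-\frac1{c_{j'}}\Big).\tag{14}$$

Solving (14) for $w_j$ gives an affine function of two control flows, with rational coefficients. Take it as the $j$th coordinate of $\Lambda$.

The map $\boldsymbol y\mapsto\Lambda(\boldsymbol s(\boldsymbol y))$ is then a bijection from $W$ onto $V$. By Lemma 6, $\mathrm S^\star$ is a continuous image of the compact set $W$, and $\Lambda$ maps it bijectively onto $V$. This restriction of $\Lambda$ is therefore a homeomorphism.

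Finally, suppose $J(\boldsymbol s)<MC^\star=MB$. By Lemma 4, $\boldsymbol s$ has the same control flows as some $\boldsymbol s(\boldsymbol y)$, so $\Lambda(\boldsymbol s)\in V$. ■

In the next two corollaries, $\alpha,\gamma\in(0,1)$ are fixed rationals and $M\ge2$ is a fixed integer.

*Corollary 1: Topology of the Optimal Set:* Every non-empty compact semialgebraic set is homeomorphic to $\mathrm S^\star$ for some instance of depth three.

*Proof:* Such a set is homeomorphic to a finite simplicial complex [5, Sec. 9.2]. A complex on $d$ vertices is realized by the conditions $\boldsymbol w\ge0$, $\sum_jw_j=1$, and $\prod_{j\in T}w_j=0$ for every non-face $T$. Apply Theorem 2. ■

*Corollary 2: Arithmetic of Approximately Optimal Strategies:* Call a strategy *good* if $J(\boldsymbol s)<MC^\star$.

(a) For every real algebraic number $\theta$, there is an instance of depth three on which the link flows of every good strategy generate a field containing $\theta$. In particular, on some instance no good strategy is expressible by radicals.

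(b) For every $p\ge2$, there is an instance of depth three, with $O(p)$ links and parameters of $O(\log p)$ bits, on which every good rational strategy needs $\Omega(2^p)$ bits when its link flows are written as fractions.

*Proof:* For (a), describe $V=\{\theta\}$ by the minimal polynomial of $\theta$ and a rational isolating interval. Every good strategy satisfies $\Lambda(\boldsymbol s)=\theta$. For the last claim, take the real root of $w^5-w-1$, a polynomial with Galois group $S_5$.

For (b), run the proof of Theorem 2 on the quadratic system $w_0=1/2$, $w_{i+1}=w_i^2$ for $0\le i<p$, with variables in $[0,1]$, and recover only the coordinate $w_p$. Here $\epsilon$ is an absolute constant (Appendix A). The normal system thus has size $O(p)$, and its bounds $b_u$ come from a fixed finite set, which gives the stated size of the instance. The coefficients of (14) do not depend on $p$. Hence a fixed rational affine combination of two link flows of any good strategy equals $2^{-2^p}$, and one of their denominators has $\Omega(2^p)$ bits. ■

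## IV. Parallel Routes of Two Links

*Proof of Theorem 3:* We reduce from SUBSET SUM. The input consists of positive integers $\mu_1,\dots,\mu_p$ with sum $S$, and an integer $T$ with $1\le T\le S$. Write $\mu(A)=\sum_{i\in A}\mu_i$. Given $M\ge2$, set

$$H=\frac{6S}{\alpha\gamma},\qquad r=\frac{H+T}{1-\alpha},\qquad B=2(1-\alpha)r+4\alpha r .$$

We describe each link by its pair $(a_e,c_e)$. There are a main road $(2,H)$, a side road $(4,\alpha r-2(S-T))$ and a detour $(MB,r)$. For each $i$, there is an *item route* made of the two links

$$(\gamma,\ 2\mu_i)\qquad\text{and}\qquad\Big(1-\gamma,\ 2\mu_i\frac{1+2\gamma}{1-\gamma}\Big).$$

An item route has free-flow latency $1$ and carries at most $2\mu_i$. Equations (1) and (2) give two facts.

- If its second link is congested, the route has latency at least $4$, with equality at flow $2\mu_i$.
- If its second link is in free-flow and the route has latency at least $2$, it carries at most $\mu_i$, with equality at latency $2$.

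Also, whenever the main road has latency at least $4$, the routes other than the detour carry at most

$$\frac H{1+\gamma}+2S+\alpha r\le r-1.\tag{15}$$

To obtain a Nash equilibrium, congest the first link of each of these routes so that the route has latency $MB$, and send the remaining flow on the detour. Hence a Stackelberg strategy exists.

Suppose $\mu(A)=T$ for some set $A$. The followers saturate the main road and send $\mu_i$ on each route $i\in A$, all at latency $2$. The coordinator saturates the side road and sends $2\mu_i$ on each route $i\notin A$, all at latency $4$. (The latter routes are congested while carrying only compliant flow, as Definition 1 and [11, eq. (5)] allow.) This is an outcome of cost $B$.

Now suppose that no such set exists, and consider any outcome. We show that the detour carries at least one unit of flow. If $\pi(o)\ge4$, this follows from (15). The case $\pi(o)<2$ cannot occur, because the followers would be confined to the item routes, whose total capacity is $2S<H$.

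In the remaining case $2\le\pi(o)<4$, let $A$ be the set of item routes whose second link is in free-flow. Followers use only these routes and the main road, so $H+T\le H+\mu(A)$. Since $\mu(A)\ne T$, we have $\mu(A)\ge T+1$. The item routes carry at most $2S-\mu(A)$ in total. The detour therefore carries at least

$$r-H-\big(2S-\mu(A)\big)-\big(\alpha r-2(S-T)\big)=\mu(A)-T\ge1 .$$

Thus $C^\star\ge MB$. The network has $N=2p+3$ links, and the reduction is polynomial in the input size and $\log M$. Taking $M=4^{N^k}+1$ completes the proof. ■

## V. Example

The need for irrational flows already appears on a small network. Create variables $y_1,y_2$ with range $[-\delta,\delta]$, and a variable $y_3$ whose range is the single point $1/(2\cdot10^6)$. Add the equations

$$y_1+y_2+y_3=0,\qquad(1-y_1)(1-y_2)=1 .$$

Counting pairs, there are six variables, five equations and eleven occurrences, so the network of Table II has 31 links. The system has two solutions, in which $y_1$ and $y_2$ take, in either order, the irrational values

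$$y_\pm=\frac{-1\pm\sqrt{8\,000\,001}}{4\cdot10^6}\approx\pm7.07\cdot10^{-4}.$$

The flow on the control link of variable $1$ is $G_1(z(y_+))$ or $G_1(z(y_-))$. These two numbers are Galois conjugates. They are distinct because $G_1\circ z$ is strictly decreasing, so both are irrational.

By Lemma 6, there are exactly two optimal strategies, and each costs at most $(1+1/M)\,C^{\mathrm{SO}}$. By Lemma 4, every strategy with rational link flows costs at least $M$ times as much as they do. The same holds for every proper convex combination of the two optimal strategies, if it induces an equilibrium at all.

## VI. Summary and Concluding Remarks

Unless P = NP, the polynomial-time algorithm of [11] cannot be extended from parallel links to parallel routes of two links, even as an approximation algorithm. At depth three, the problem already has its full complexity: it is ∃ℝ-complete, and approximation remains ∃ℝ-hard. The polyhedral description of the optimal set fails there unconditionally. These conclusions hold for every rational compliance rate strictly between zero and one, using a single triangular diagram.

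Our results concern exact equilibria in the static model of [11], where the state of a link is not constrained by its neighbors. The construction at depth three uses this exactness, since the non-compliant demand equals the total capacity of the fast links leaving the source. We make no claim about approximate equilibria, perturbed capacities, or models with junction constraints such as [18]. It also remains open whether the problem is ∃ℝ-hard at depth two or on series-parallel networks.

## Appendix

### A. Proof of Lemma 1

Let $R\ge1$ be an integer such that all intervals of the quadratic system lie in $[-R,R]$. Let $\kappa$ be the least integer for which $\epsilon=2^{-\kappa}$ satisfies $\epsilon R\le\delta/4$. For each $w_j$, with interval $I_j$, create a variable $y_j$ with range $\epsilon I_j$. Each addition equation is kept, with $y$ in place of $w$.

Define $\sigma(y)=1-1/(1-y)$. The equation $(1-y)(1-y')=1$ says that $y'=\sigma(y)$. The map $\sigma$ is its own inverse, and

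$$\sigma(y)+\sigma(-y)=2-\frac2{1-y^2}=2\sigma(y^2).\tag{16}$$

For each equation $w_i^2=w_j$, create variables $\eta_1,\dots,\eta_4,\xi_0,\dots,\xi_\kappa$ with range $[-\delta,\delta]$, and impose

$$\eta_1=\sigma(y_i),\qquad\eta_2=\sigma(y_{\bar i}),\qquad\eta_1+\eta_2=\eta_3,\qquad\eta_4+\eta_4=\eta_3,$$

$$\xi_0=\sigma(\eta_4),\qquad\xi_l+\xi_l=\xi_{l+1}\ \ (0\le l<\kappa),\qquad\xi_\kappa=y_j .$$

The new variables are determined by $y_i$. By (16), $\xi_0=y_i^2$, so the last equation reads $y_i^2/\epsilon=y_j$. With $w=y/\epsilon$, this is $w_i^2=w_j$. Hence the stated map is an injection from $W$ into the solution set of the quadratic system.

Conversely, take a solution $\boldsymbol w$, set $y_j=\epsilon w_j$, and define the new variables by the equations above. Since $|y_i|\le\delta/4$, we have $|\eta_1|,|\eta_2|\le\delta/2$ and $|\eta_3|,|\eta_4|\le\delta$. Also $0\le\xi_l\le\xi_\kappa=y_j\le\delta/4$. All ranges are respected, so the map is onto. Since $\kappa=O(1+\log R)$, the construction takes polynomial time. ■

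### B. Membership in ∃ℝ

Introduce real variables $s_e,t_e,x_e,\lambda_e$ for each link and $\pi_v$ for each node. Require that $\boldsymbol s$ and $\boldsymbol t$ be non-negative flows of values $\alpha r$ and $(1-\alpha)r$, that $\boldsymbol x=\boldsymbol s+\boldsymbol t$, and that $\pi_\omega=0$. For each link $e=(v,u)$, require

$$\big(0\le x_e\le c_e\ \wedge\ \lambda_e=a_e\big)\ \vee\ \big(0<x_e<c_e\ \wedge\ \gamma x_e\lambda_e=a_e(c_e-(1-\gamma)x_e)\big),$$

$$\lambda_e\ge\pi_v-\pi_u,\qquad t_e(\lambda_e-\pi_v+\pi_u)=0 .$$

Finally, require $\sum_ex_e\lambda_e\le B$.

The first displayed condition expresses (1). The other two imply that every route has latency at least $\pi_o$, with equality on routes used by followers. A solution thus gives an outcome of cost at most $B$. Conversely, such an outcome gives a solution with $\pi_v=\pi(v)$, by (3). The formula has polynomial size. ■
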